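# A SHORT PROOF OF FABIAN'S THEOREM ON ASYMPTOTICALLY EFFICIENT STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Fabian (1973a) constructed a Robbins–Monro procedure which is asymptotically efficient although the error density is unknown. The density is assumed symmetric, unimodal and continuously differentiable, with finite Fisher information. The regression function satisfies the usual sign condition and has, near its root, a derivative which is continuous and positive at the root. This note gives a short self-contained proof for the same procedure, under somewhat weaker conditions on its constants.

**1. Introduction.** The procedure of Robbins and Monro (1951) approaches the root $\theta$ of a function $f$ by means of observations $Y_n=f(X_n)+V_n$. Venter (1967) showed how to adapt it to the unknown slope $d=f'(\theta)$. For errors with a known density $g$ and Fisher information $I$, Abdelhamid (1973) and Anbar (1973) obtained the asymptotic variance $d^{-2}I^{-1}$, the Cramér–Rao bound of the linear case, by applying the score $-g'/g$ to the observations. Fabian (1973a, Theorem 4.1) reached the same variance with $d$, $I$ and the score all estimated during the run.

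Fabian's proof establishes consistency, then a logarithmic rate of convergence, then polynomial rates by induction on the exponent. The rates are needed to apply a theorem and two extensions from a companion paper on score estimation (Fabian (1973b)). Normality then follows from the limit theorem for stochastic approximation in Fabian (1968). We know of no other proof of the theorem. Among later work, Fabian (1983) treats local asymptotic minimaxity of an adaptive procedure, and Yu, Banerjee and Ritov (2025) attain the Gaussian information bound with a different sampling scheme.

The proof below is shorter for three reasons. First, the estimate of $I$ is consistent as soon as $X_n\to\theta$, however slowly. This follows from the Schwarz inequality and makes the logarithmic rate unnecessary. Second, the only almost sure rate needed afterwards is $n^{-1/4}$, which comes in one step from the identity that gives consistency. Third, the recurrence telescopes, so that the central limit theorem for independent, identically distributed variables suffices.

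Everything needed about the score estimate is proved here, and no result of Fabian's papers is used. Besides textbook facts we use two general martingale results, stated in (2.4). The procedure and several devices in the proof are due to Fabian or others; see (5.3).

Section 2 contains the assumptions, Section 3 the only lemma, and Section 4 the theorem and its proof. Section 5 compares the argument with earlier ones.

**2. Assumptions and notation.** Limits hold almost surely unless another mode is named, and the bounds implied by $o$ and $O$ may depend on $\omega$. A distribution function and its measure share one symbol. We write $\chi_A$ for the indicator of $A$, and $E_n$ for conditional expectation given $\mathscr F_n$. Formula (1) of item (2.3) is cited elsewhere as (2.3.1).

(2.1) ASSUMPTION. The real function $f$ satisfies, for each $\eta\in(0,1)$,

$$\inf\{f(x)\operatorname{sign}(x-\theta);\ \eta<|x-\theta|<\eta^{-1}\}>0. \tag{1}$$

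It is differentiable near $\theta$, $f'$ is continuous at $\theta$, and $d=f'(\theta)>0$. In particular $f(\theta)=0$.

(2.2) ASSUMPTION. The $\sigma$-algebras $\mathscr F_n$ increase, $Z_n$ is $\mathscr F_n$-measurable and $Y_n$ is $\mathscr F_{n+1}$-measurable. Given $\mathscr F_n$, the error $V_n=Y_n-Z_n$ has distribution $G$. The density $g$ of $G$ is symmetric, continuously differentiable, and non-increasing on $[0,\infty)$. With $\psi=-g'/g$ on $\{g>0\}$ and $\psi=0$ elsewhere, $0<I=\int\psi^2\,dG<\infty$.

Under this assumption the $V_n$ are independent, and $\psi$ is odd and nonnegative on $[0,\infty)$. Since $g'$ vanishes wherever $g$ does, $-g'=\psi g$ everywhere. Since $g\le g(0)$, every interval $A$ satisfies

$$|G(A-z)-G(A-z')|\le 2g(0)|z-z'|. \tag{1}$$

The norm of $L_2(G)$ is denoted by $\|\cdot\|$.

(2.3) NOTATION. A triple of positive numerical sequences $(\Delta_n,\varepsilon_n,\delta_n)$ is *admissible* if, for some $r<\frac12$,

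$$\Delta_n\to0,\qquad \varepsilon_n=o(\Delta_n),\qquad \delta_n=o(\varepsilon_n),\qquad n^{-r}=o(\delta_n\varepsilon_n). \tag{1}$$

The last two conditions give $n^{-1/2}=o(\varepsilon_n^2)$, that is,

$$n^{-1/4}=o(\varepsilon_n). \tag{2}$$

Let $G_n$ be the empirical distribution of $Y_1,\dots,Y_n$. The *cells* at stage $n$ are the intervals $((2j-2)\Delta_n,2j\Delta_n]$, $j$ an integer. A cell $C$ is *retained* if $G_n(C)>\varepsilon_n$. For $C=(a,b]$ put

$$N_n(C)=\frac{G_n((a-\delta_n,a+\delta_n])-G_n((b-\delta_n,b+\delta_n])}{2\delta_n}.$$

Let $s_n$ equal $N_n(C)/G_n(C)$ on each retained cell $C$ and $0$ elsewhere, and put

$$J_n=\int s_n^2\,dG_n=\sum_{C\text{ retained}}\frac{N_n(C)^2}{G_n(C)}.$$

The function $s_n$ is the estimate called $h^0_{n+1}$ in Fabian (1973a).

(2.4) TWO KNOWN RESULTS.

(a) (Robbins and Siegmund (1971).) Let $T_n,\xi_n,\zeta_n$ be finite, nonnegative and $\mathscr F_n$-measurable, with $E_nT_{n+1}\le T_n+\xi_n-\zeta_n$ and $\sum\xi_n<\infty$. Then $T_n$ has a finite limit and $\sum\zeta_n<\infty$.

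(b) (Burkholder (1966).) For each $p\ge2$ there is a constant $K_p$ such that all martingale differences $\xi_1,\dots,\xi_n$ satisfy $E|\sum\xi_i|^p\le K_pE(\sum\xi_i^2)^{p/2}$.

**3. A preliminary result on the estimates of $\psi$ and $I$.**

(3.1) LEMMA. *Let Assumption* (2.2) *hold, let the triple be admissible, and let $Z_n\to0$. Then for almost every $\omega$:*

(a) *$s_n(x_n)\to\psi(x)$ whenever $x_n\to x$ and $g(x)>0$;*

(b) *$J_n\to I$;*

(c) *if $Z_n=O(n^{-1/4})$, then $\|s_n(\cdot+z_n)\|^2\to I$ for every sequence $z_n=O(n^{-1/4})$.*

PROOF. We omit the subscripts of $\Delta,\varepsilon,\delta$ and consider only $n$ so large that $\delta<\Delta$. Put $\bar G_n(A)=n^{-1}\sum_{i\le n}G(A-Z_i)$.

Let $\mathscr A_n$ consist of the cells and of the intervals $(a-\delta,a+\delta]$ around their endpoints. No point belongs to more than two of these sets. For $A\in\mathscr A_n$, the variables $\xi_i=\chi_A(Y_i)-G(A-Z_i)$ are martingale differences with $|\xi_i|\le1$ and $E\xi_i^2\le P(Y_i\in A)$. Since $(\sum\xi_i^2)^{p/2}\le n^{p/2-1}\sum\xi_i^2$, (2.4.b) gives

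$$\sum_{A\in\mathscr A_n}E|G_n(A)-\bar G_n(A)|^p\le K_pn^{-p/2-1}\sum_{i\le n}\sum_{A\in\mathscr A_n}P(Y_i\in A)\le2K_pn^{-p/2}.$$

If $p(\frac12-r)>1$, this bound remains summable after multiplication by $n^{rp}$. Hence

$$\sup_{A\in\mathscr A_n}|G_n(A)-\bar G_n(A)|=o(n^{-r})=o(\delta\varepsilon). \tag{1}$$

Fix an $\omega$ at which (1) holds and $Z_n\to0$. The rest of the proof is deterministic.

For a cell $C$ define the positive linear functional

$$L_Ck=\frac1{2n\delta}\sum_{i\le n}\int_{-\delta}^{\delta}\int_Ck(t-Z_i-u)\,dt\,du .$$

Then $\sum_CL_Ck=\int k(t)\,dt$ for $k\ge0$. By (2.2.1), $|L_Cg-\bar G_n(C)|\le2g(0)\delta=o(\varepsilon)$. Integrating $\psi g=-g'$ shows that $L_C(\psi g)$ is exactly $N_n(C)$ with $\bar G_n$ in place of $G_n$. Thus (1) yields, uniformly in $C$,

$$G_n(C)=L_Cg+o(\varepsilon),\qquad N_n(C)=L_C(\psi g)+o(\varepsilon). \tag{2}$$

(a) Let $C_n$ be the cell containing $x_n$. For continuous $k$ we have $(2\Delta)^{-1}L_{C_n}k\to k(x)$. Indeed, the left side is a mean of $n$ terms, the $i$th being an average of $k$ over points within $|x_n-x|+2\Delta+\delta+|Z_i|$ of $x$, and $Z_i\to0$. As $\varepsilon=o(\Delta)$, (2) gives

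$$G_n(C_n)/(2\Delta)\to g(x),\qquad N_n(C_n)/(2\Delta)\to\psi(x)g(x). \tag{3}$$

If $g(x)>0$, then $C_n$ is eventually retained, and (a) follows.

(b) $J_n$ is the Lebesgue integral of the function equal to $s_n^2G_n(C)/(2\Delta)$ on each cell $C$. So (3) and Fatou's lemma give $\liminf J_n\ge I$.

For the opposite bound, the Schwarz inequality gives $[L_C(\psi g)]^2\le L_Cg\cdot L_C(\psi^2g)$. On retained cells the errors in (2) are at most $\eta_nG_n(C)$, where $\eta_n\to0$ does not depend on $C$. On these cells, therefore,

$$\frac{|N_n(C)|}{G_n(C)^{1/2}}\le[(1+\eta_n)L_C(\psi^2g)]^{1/2}+\eta_nG_n(C)^{1/2}.$$

Since $\sum_CL_C(\psi^2g)=I$ and $\sum_CG_n(C)=1$, the triangle inequality in $\ell_2$ gives $J_n^{1/2}\le[(1+\eta_n)I]^{1/2}+\eta_n$. This proves (b).

(c) By (2.2.1) and (2.3.2),

$$|G(C-z_n)-\bar G_n(C)|\le2g(0)\Big(|z_n|+n^{-1}\sum_{i\le n}|Z_i|\Big)=O(n^{-1/4})=o(\varepsilon).$$

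With (1), this shows that $G(C-z_n)/G_n(C)\to1$ uniformly over retained cells. Hence $\|s_n(\cdot+z_n)\|^2=(1+o(1))J_n\to I$. ∎

**4. The main result.**

(4.1) THEOREM. *Let $m_1<m_2<\cdots$ be positive integers with $l/m_l\to0$. Let $\mathscr F_n$ be generated by $X_1,Y_1,\dots,Y_{n-1}$ and the random variables $U_l$ with $m_l<n$, and let $X_n$ follow Procedure* (4.2). *Let Assumptions* (2.1) *and* (2.2) *hold with $Z_n=f(X_n)$. Suppose that*

$$E_{m_l}U_l=\frac{f(X_{m_l}+c_l)-f(X_{m_l}-c_l)}{2c_l},\qquad E_{m_l}(U_l-E_{m_l}U_l)^2\le C_0c_l^{-2}, \tag{1}$$

*where $C_0$ is a constant and $c_l=cl^{-\gamma}$, $c>0$, $0<\gamma<\frac12$. Then $X_n\to\theta$ almost surely, and*

$$n^{1/2}(X_{n+1}-\theta)+d^{-1}I^{-1}n^{-1/2}\sum_{k\le n}\psi(V_k)\to0\quad\text{in probability}. \tag{2}$$

*Consequently, with $t_n=n+2\operatorname{card}\{l;\ m_l<n\}$ counting the observations, $t_n^{1/2}(X_n-\theta)$ converges in distribution to $N(0,d^{-2}I^{-1})$.*

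(4.2) THE PROCEDURE. Fix $0<\alpha<\frac14$ and two admissible triples, which may coincide.

(a) *The slope.* Let $u_n$ be the positive part of the mean of the $U_l$ with $m_l<n$, an empty mean being $0$.

(b) *The gain.* Compute $J_{n-1}$ from the first triple and put $D_n=(u_nJ_{n-1})^{-1}\wedge n^\alpha$, where $1/0=\infty$.

(c) *The score.* Compute $s_{n-1}$ from the second triple. Let $h_n$ be the odd function given for $t\ge0$ by

$$h_n(t)=\big(\tfrac12[s_{n-1}(t)-s_{n-1}(-t)]\vee0\big)\wedge\big(n^\alpha\chi_{(-n,n)}(t)\big).$$

(d) *The recurrence.* Put $\lambda_n=(\log n)^{-1+\alpha}$ and $q_n(t)=(t\vee(-y_n))\wedge y_n$, where $y_n=(\log n)^{1-2\alpha}$. If $G$ has a finite second moment, $y_n=n^\alpha$ may be used instead. Then

$$X_{n+1}=X_n-n^{-1}H_n(Y_n),\qquad H_n=D_nh_n+\lambda_nq_n .$$

This is required from some index $n_0\ge3$ on. The earlier $X_n$ need only be $\mathscr F_n$-measurable.

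(4.3) PROOF OF THEOREM (4.1). Move the origin to $\theta$ and take $n\ge n_0$. Put $\varphi=d^{-1}I^{-1}\psi$, so that

$$\int\varphi\,dG=0,\qquad\int\varphi\psi\,dG=d^{-1},\qquad\|\varphi\|^2=d^{-2}I^{-1}.$$

The function $H_n$ is determined by $\mathscr F_n$, odd, nonnegative on $[0,\infty)$, and bounded by $(D_n+1)n^\alpha$. Hence $E_nH_n(Y_n)=M_n(Z_n)$, where

$$M_n(z)=\int H_n(t)g(t-z)\,dt=\int_0^\infty H_n(t)[g(t-z)-g(t+z)]\,dt. \tag{1}$$

The bracket is odd in $z$. It is nonnegative for $t,z\ge0$, because then $|t-z|\le t+z$. Since $Z_n$ has the sign of $X_n$, we can write $M_n(Z_n)=\kappa_nX_n$ with $\kappa_n\ge0$, taking $\kappa_n=1$ if $X_n=0$. Squaring the recurrence gives

$$E_nX_{n+1}^2=(1-2\kappa_n/n)X_n^2+n^{-2}v_n,\qquad v_n=\|H_n(\cdot+Z_n)\|^2\le(D_n+1)^2n^{2\alpha}. \tag{2}$$

(i) *Consistency.* We have $v_n\le4n^{4\alpha}$ and $4\alpha<1$. By (2) and (2.4.a), $X_n^2$ has a finite limit and $\sum n^{-1}\kappa_nX_n^2<\infty$. Choose $\tau\in(0,1]$ with $g(\tau)>0$. Since $H_n\ge\tau\lambda_n$ on $[\tau,\infty)$, (1) gives

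$$\kappa_nX_n^2\ge\tau\lambda_n|X_n|\,[G(\tau+|Z_n|)-G(\tau-|Z_n|)].$$

If the limit of $X_n^2$ were positive, (2.1.1) would give $\liminf|Z_n|>0$. It would follow that $\sum\lambda_n/n<\infty$, which is false. So $X_n\to0$ and $Z_n\to0$.

The martingale differences $W_l=U_l-E_{m_l}U_l$ satisfy $\sum l^{-2}EW_l^2<\infty$, because $\gamma<\frac12$. Thus $\sum W_l/l$ converges, and the means of the $W_l$ tend to $0$ by Kronecker's lemma. The mean value theorem gives $E_{m_l}U_l\to d$, so $u_n\to d$. By (3.1.b), $D_n\to d^{-1}I^{-1}$.

Since $\psi$ is odd and nonnegative on $[0,\infty)$, the symmetrization and truncations in (4.2.c) preserve the limit in (3.1.a). Also $|\lambda_nq_n(t)|\le\lambda_n|t|$ and $\lambda_n\to0$. Therefore, outside one null set,

$$H_n(t+z_n)\to\varphi(t)\qquad\text{whenever } z_n\to0,\ t\ne0,\ g(t)>0. \tag{3}$$

(ii) *The rate $n^{-1/4}$.* When $X_n\ne0$,

$$\kappa_n=\frac{Z_n}{X_n}\int_0^\infty H_n(t)\,\frac{g(t-Z_n)-g(t+Z_n)}{Z_n}\,dt .$$

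Along these indices $Z_n/X_n\to d$. The integrand is nonnegative and, by (3), tends to $2\varphi\psi g$ at each $t>0$ with $g(t)>0$. Fatou's lemma gives $\liminf\kappa_n\ge1$.

Put $T_n=n^{1/2}X_n^2$. The factor $(1+1/n)^{1/2}(1-2\kappa_n/n)$ is always at most $2$, and is at most $1$ if $\kappa_n\ge\frac12$. So (2) implies

$$E_nT_{n+1}\le T_n+T_n\chi_{\{\kappa_n<1/2\}}+2n^{-3/2}v_n .$$

The second term on the right is eventually zero. The third is summable, because the convergence of $D_n$ gives $v_n=O(n^{2\alpha})$, and $2\alpha<\frac12$. By (2.4.a), $T_n$ has a finite limit. Thus $X_n$ and $Z_n$ are $O(n^{-1/4})$.

(iii) *The limits of $v_n$ and $\kappa_n$.* Fix $\omega$ outside the exceptional sets, and let $|z_n|\le|Z_n|$. From $|h_n(t)|\le\frac12(|s_{n-1}(t)|+|s_{n-1}(-t)|)$, the symmetry of $G$ and (3.1.c),

$$\|h_n(\cdot+z_n)\|\le\tfrac12\|s_{n-1}(\cdot+z_n)\|+\tfrac12\|s_{n-1}(\cdot-z_n)\|\to I^{1/2}.$$

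Moreover $\|\lambda_nq_n(\cdot+z_n)\|\to0$. For the first choice of $y_n$ this function is bounded by $(\log n)^{-\alpha}$. For the second it is bounded by $\lambda_n|t+z_n|$, and $G$ has a second moment. Hence $\limsup\|H_n(\cdot+z_n)\|\le\|\varphi\|$.

Together with the $G$-almost everywhere convergence (3), this implies $\|H_n(\cdot+z_n)-\varphi\|\to0$. (Apply Fatou's lemma to $2H^2+2\varphi^2-(H-\varphi)^2\ge0$ with $H=H_n(\cdot+z_n)$.) As the $z_n$ were arbitrary,

$$\sup_{|z|\le|Z_n|}\|H_n(\cdot+z)-\varphi\|\to0. \tag{4}$$

In particular $v_n\to\|\varphi\|^2$.

Next, $M_n(0)=0$ and $g(t-z)-g(t)=\int_0^z(\psi g)(t-u)\,du$. Since $H_n$ is bounded and $\psi g$ is integrable, Fubini's theorem applies in (1). With (4) and the Schwarz inequality it gives

$$M_n(Z_n)=\int_0^{Z_n}\!\int H_n(t+u)\psi(t)\,dG(t)\,du=Z_n\,(d^{-1}+o(1)).$$

Hence $\kappa_n\to1$.

(iv) *Normality.* Put $e_k=H_k(Y_k)-\varphi(V_k)-\kappa_kX_k$. The recurrence reads

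$$kX_{k+1}-(k-1)X_k=-\varphi(V_k)-e_k+(1-\kappa_k)X_k .$$

Summing over $n_0\le k\le n$, we get

$$nX_{n+1}=(n_0-1)X_{n_0}-\sum\varphi(V_k)-\sum e_k+\sum(1-\kappa_k)X_k. \tag{5}$$

To obtain (4.1.2) we show that the last two sums, divided by $n^{1/2}$, tend to $0$ in probability.

We have $E_ke_k=0$ and $E_ke_k^2\le\rho_k^2$, where $\rho_k=\|H_k(\cdot+Z_k)-\varphi\|$ is $\mathscr F_k$-measurable and tends to $0$ by (4). The variables $e_k'=e_k\chi_{\{\rho_k\le1\}}$ are orthogonal and eventually equal to $e_k$. By bounded convergence,

$$n^{-1}E\Big(\sum e_k'\Big)^2\le n^{-1}\sum E(\rho_k^2\wedge1)\to0 .$$

This settles the first of the two sums.

For the second, since $\kappa_k\to1$ almost surely, it suffices that $n^{-1/2}\sum|X_k|$ be bounded in probability. Put $K=\|\varphi\|^2+1$, fix $m\ge n_0$, and for $n\ge m$ let

$$\Omega_n=\{|X_k|\le1,\ \kappa_k\ge\tfrac34,\ v_k\le K\ \text{ for } m\le k\le n\},\qquad\mu_n=E(X_n^2\chi_{\Omega_n}).$$

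The events $\Omega_n\in\mathscr F_n$ decrease to an event $\Omega_\infty$. By (i) and (iii), $P(\Omega_\infty)\to1$ as $m\to\infty$. From (2),

$$\mu_{n+1}\le\Big(1-\frac3{2n}\Big)\mu_n+\frac K{n^2}.$$

With $B=m\vee2K$ we have $\mu_m\le B/m$, and $\mu_n\le B/n$ implies $\mu_{n+1}\le B(n-1)/n^2\le B/(n+1)$. Therefore

$$E\Big(\chi_{\Omega_\infty}\sum_{k=m}^n|X_k|\Big)\le\sum_{k=m}^n(B/k)^{1/2}\le2(Bn)^{1/2},$$

which gives the required boundedness. This proves (4.1.2).

Finally, the $\varphi(V_k)$ are independent and identically distributed, with mean $0$ and variance $d^{-2}I^{-1}$, and $l/m_l\to0$ implies $t_n/n\to1$. The last assertion follows from the central limit theorem. ∎

**5. Remarks and comments.**

(5.1) ON THE ASSUMPTIONS. Theorem (4.1) contains Theorem 4.1 of Fabian (1973a), where our $\alpha$ is called $\varepsilon_1$ and the $\mathscr F_n$-measurability of $f(X_n)$, automatic for Borel $f$, is tacit. That theorem also requires:

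- $\alpha<\frac16$;
- $\varepsilon_n\ge(\log n)^{-\beta_0}$ in the first triple, for some $\beta_0>0$;
- $\varepsilon_n\ge n^{-\beta_1}$ in the second triple, for some $0<\beta_1<\frac12-2\alpha$;
- that $f$ be bounded on bounded intervals and that $G$ have an expectation.

None of these was used. For example, the single triple $(\Delta_n,\varepsilon_n,\delta_n)=(n^{-1/6},n^{-1/5},n^{-1/4})$ may serve in both (4.2.b) and (4.2.c).

(5.2) ON THE RATES. Fabian (1973b) obtains $J_n\to I$ under the conditions $n\varepsilon_n\uparrow\infty$ and $\sum(n\varepsilon_n)^{-1}|Z_n|<\infty$. To use this, one needs a rate for $X_n$ before the limit of the gain $D_n$ is known, which accounts for the logarithmic stage of the original proof. In (3.1.b), $G_n$ is compared with a mixture of translates of $G$. Neither mixing translates nor grouping into cells can increase Fisher information, whatever the sizes of the $Z_i$, so no rate is required.

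A rate enters only in (3.1.c). There (2.3.2) shows that the exponent $\frac14$ serves for every admissible triple.

(5.3) ON THE SOURCES OF THE ARGUMENT. The following come from Fabian (1973a): the sign argument based on (4.3.1), the use of $\lambda_nq_n$ for consistency, the treatment of $u_n$, and the plan of bounding $\kappa_n$ below by Fatou's lemma in order to get a rate and then $L_2$ convergence.

Parts (a) and (c) of Lemma (3.1) correspond to results of Fabian (1973b). Our account of that paper rests on its abstract and on its use in Fabian (1973a), and individual steps of the lemma may well occur in it. The text of Fabian (1983) was not available for comparison.

Bounding the information of a smoothed density by the Schwarz inequality is familiar in adaptive estimation; see Stone (1975), Bickel (1982) and Schick (1987). Applying (2.4.a) to a weighted square is a standard way to obtain almost sure rates. The recursion for $\mu_n$ is of the type studied by Chung (1954). Representations of Robbins–Monro processes by sums of the errors were developed by Kersting (1977) and Lai and Robbins (1979).
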